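\documentclass{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\bF}{{\mathbb F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\sk}{\mathsf{SK}}

\begin{document}
\title{A Counting Proof of the Key Rate Bound for Partially Corrupted Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two parties with no initial correlation may be able to agree on a secret key if the adversary has only partial access to their channel. Safavi-Naini and Wang showed that if the adversary can read or jam a fraction $\rho$ of every message, and the parties may not abort, then the key rate is at most $1-\rho$. We prove this theorem by a short counting argument that uses neither entropy nor hypothesis testing. The adversary tries all values of the untouched symbols and obtains a short list that is likely to contain the key. The bound follows for every fixed secrecy parameter $\epsilon<1$. We also give a compact analysis of a variant of their three round protocol that approaches the bound. As in their work, the protocol needs a large alphabet, limited overlap between the read and written positions, and reading and writing fractions with $\rho_r+2\rho_w<1+\rho$.
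\end{abstract}

\section{Introduction}

Secrecy against a computationally unlimited adversary requires some resource that she does not have. For Shannon \cite{S49} this is a shared key, and for Wyner \cite{W75} it is a better channel. Maurer \cite{M93} and Ahlswede and Csisz\'ar \cite{AC93} showed that correlated variables and public discussion can suffice, and that public discussion alone cannot.

Safavi-Naini and Wang \cite{SW16} studied a setting in which the only resource is a limit on the adversary's access. Alice and Bob exchange messages over an alphabet $\Sigma$. In each message Eve reads a fraction $\rho_r$ of the symbols and adds errors to a fraction $\rho_w$, touching a fraction $\rho$ in all. The main theorem of \cite{SW16} (Theorem 1 there) says that no amount of interaction gives a key rate above $1-\rho$. The statement suggests that one should simply count the values of the untouched symbols. We give a proof that does this.

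\subsection{Our work}

\noindent{\em Rate bounds.}
We work in the model of \cite{SW16}, where message lengths are fixed in advance and Eve's budgets are whole numbers of symbols. Consider a protocol of total length $n$ with key space $\cK$, secrecy parameter $\epsilon$ and error probability $\delta$. We prove
\[
(1-\epsilon-2\delta)\,|\cK|\le|\Sigma|^{(1-\rho)n}.
\]
This gives $R_\sk\le 1-\rho$ for every fixed $\epsilon<1$, over any alphabet and with any number of rounds.

The proof has two steps. First, if Eve jams with uniform noise, the two outputs are independent given the unjammed symbols. Independent outputs that usually agree are usually equal to one fixed value, so the unjammed symbols predict the key. Second, Eve has read all but $(1-\rho)n$ of these symbols, so she can list all possible predictions.

The same argument gives the bounds for protocols that may abort under attack and for protocols with public discussion (Theorems 2 and 3 of \cite{SW16}, whose proofs are deferred there).

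\vspace{1mm}
\noindent{\em Construction.}
To cover tightness as well, Section \ref{sec_con} proves that three rounds approach the rate $1-\rho$ when $\rho_r+2\rho_w<1+\rho$. As in \cite{SW16}, this assumes the overlap bound (\ref{eq_overlap}) and an alphabet of size polynomial in $n$. The design is theirs, with small changes. The upper bound does not depend on that section.

\subsection{Relation to previous work}

\noindent{\bf Entropy proofs.}
The proof in \cite{SW16} develops an argument from \cite{WS15}. It converts secrecy into an entropy estimate by a continuity inequality, and applies Fano's inequality to each party. It then passes through chains of entropy identities for four classes of positions in each direction. The outcome is
$R_\sk\le1-\rho+4\epsilon(1+\log_{|\Sigma|}\frac1\epsilon)$.
One could instead follow the general converse method of \cite{M93,AC93}. That still needs the continuity and Fano estimates, together with a bound on how conditional mutual information grows in each round. We keep the choice of uniform jamming from \cite{SW16} and need none of these estimates. The conditional independence on which \cite[Appendix B]{SW16} ultimately rests is proved here by the single formula (\ref{eq_prod}).

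\vspace{1mm}
\noindent{\bf Hypothesis testing proofs.}
Converses that tolerate constant $\epsilon$ and $\delta$ are known for correlated sources, by Tyagi and Watanabe \cite{TW15}, and for memoryless wiretap channels with public feedback, by Hayashi, Tyagi and Watanabe \cite{HTW14}. The latter proof runs the protocol over an auxiliary channel and establishes conditional independence there by induction. It then turns the key into a test between the two channels, and bounds the power of such tests. Our argument uses one experiment and the size of one list.

\vspace{1mm}
\noindent{\bf Sources of the ideas.}
Both ingredients are classical. Formula (\ref{eq_prod}) is the rectangle property of private coin protocols \cite{KN97,BJKS04}, with an extra factor for the noise. The list is Shannon's argument of trying all keys, whose statistical version is presented by Dodis \cite{D12}. Here the untouched symbols play the role of Shannon's key. An entropic counterpart is the theorem of Renner and Wolf \cite{RW03} that revealing a variable to Eve lowers the key rate by at most its entropy. Ando {\it et al.} \cite{A26} use a similar conditional independence to exclude keys across a fully observed cut of a network. Our contribution is to show that these two ingredients alone prove the theorem of \cite{SW16}.

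\section{Definitions}

\subsection{Channel Models}

The alphabet $\Sigma$ is a finite abelian group with $|\Sigma|\ge2$. The parameters are nonnegative and satisfy $\max(\rho_r,\rho_w)\le\rho\le\min(1,\rho_r+\rho_w)$.

\begin{definition}
When a word of length $n_i$ is sent over the {\em adversarial wiretap (AWTP) channel}, Eve reads it on a set $S^r$ of positions and adds an error vector that vanishes outside a set $S^w$. Her choices may be adaptive, subject to
\[
|S^r|\le\rho_rn_i,\qquad |S^w|\le\rho_wn_i,\qquad |S^r\cup S^w|\le\rho n_i .
\]
A word sent over the {\em public discussion (PD) channel} is read in full by Eve and is delivered unchanged.
\end{definition}

In \cite{SW16}, $S^w$ is exactly the support of the error. This makes no difference, since the three constraints are upper bounds. As in \cite{SW16}, we treat the three budgets as integers in the rate bounds; Remark \ref{rem_round} deals with rounding.

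\subsection{Key Agreement Protocols}

Alice, Bob and Eve have independent private coins. A protocol has $\ell$ rounds. In round $i$ a prescribed party sends a word of prescribed length $n_i$ over the AWTP channel, computed from that party's coins and the words it has received. A simultaneous exchange counts as two rounds. The total length is $n=\sum_in_i$. At the end Alice and Bob output $K_A$ and $K_B$ in a finite set $\cK$. Under weak reliability they may output $\perp$ instead. Eve's view $Z$ consists of her coins and the symbols she has read. Let $U$ be uniform on $\cK$ and independent of $Z$, and let $\SD$ denote statistical distance.

\begin{definition}\label{def_ska}
An {\em $(\epsilon,\delta)$-SKA protocol} satisfies {\em correctness}: $K_A=K_B\in\cK$ whenever Eve is passive. Moreover, for every adversary there is a random variable $K\in\cK$, the key, with the following properties.
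\begin{enumerate}
\item Secrecy: $\SD((K,Z),(U,Z))\le\epsilon$.
\item Strong reliability: $\Pr[K=K_A=K_B]\ge1-\delta$.
\end{enumerate}
For {\em weak reliability}, item 2 is replaced by
\[
\Pr[K_A=\perp\mbox{ or }K_B=\perp\mbox{ or }K=K_A=K_B]\ge1-\delta .
\]
\end{definition}

In \cite{SW16}, secrecy is required for each value of $Z$, and the outputs depend only on the words sent and received. Such protocols satisfy our definition, so our upper bounds apply to them. The protocol of Section \ref{sec_con} meets both of these stricter requirements.

The {\em rate} of a protocol is $\frac{\log|\cK|}{n\log|\Sigma|}$. A number $R_\sk$ is {\em achievable with $\epsilon$-secrecy} if, for every $\xi>0$ and all large $n$, some $(\epsilon,\delta)$-SKA protocol of length $n$ has $\delta<\xi$ and rate at least $R_\sk-\xi$.

\section{Rate Bounds}

\subsection{Interactive key agreement}

\begin{theorem}\label{th_main}
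Every $(\epsilon,\delta)$-SKA protocol of length $n$ over the AWTP channel, with strong reliability, satisfies
\begin{equation}\label{eq_main}
(1-\epsilon-2\delta)\,|\cK|\le|\Sigma|^{(1-\rho)n}.
\end{equation}
Hence, for every $\epsilon<1$, each rate achievable with $\epsilon$-secrecy and strong reliability satisfies $R_\sk\le1-\rho$.
\end{theorem}

\begin{proof}
In round $i$ let Eve read the first $\rho_rn_i$ symbols, and jam the next $(\rho-\rho_r)n_i\le\rho_wn_i$ symbols by adding independent uniform elements of $\Sigma$. Let $W$ be the set of all jammed positions. Let $X,Y\in\Sigma^n$ record the symbols sent or received by Alice and by Bob, respectively. The two records coincide outside $W$. Call this common part $T$.

\vspace{1mm}
\noindent{\bf Step 1: $T$ predicts the key.}
Let $a(x,k)$ be the probability, over Alice's coins alone, that when fed the incoming words of $x$ she sends the outgoing words of $x$ and outputs $k$. Define $b(y,k')$ in the same way for Bob. If $x$ and $y$ both equal $t$ outside $W$, then
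\begin{equation}\label{eq_prod}
\Pr[X=x,\,K_A=k,\,Y=y,\,K_B=k']=a(x,k)\,b(y,k')\,|\Sigma|^{-|W|}.
\end{equation}
Indeed, the event on the left requires three independent events: the one defining $a(x,k)$, the one defining $b(y,k')$, and the event that each noise symbol is the received symbol minus the sent symbol, as recorded in $x$ and $y$. These also suffice, because when they hold no word can be the first to depart from $x$ or $y$.

The right side of (\ref{eq_prod}) is a function of $(x,k)$ times a function of $(y,k')$. So $K_A$ and $K_B$ are independent given $T=t$. Let $f(t)$ be a most likely value of $K_A$ given $T=t$, chosen arbitrarily if $\Pr[T=t]=0$. Then
\[
\Pr[K_A=K_B\mid t]=\sum_k\Pr[K_A=k\mid t]\Pr[K_B=k\mid t]\le\Pr[K_A=f(t)\mid t].
\]
Averaging over $t$ gives $\Pr[K_A=f(T)]\ge1-\delta$, and so $\Pr[K=f(T)]\ge1-2\delta$.

\vspace{1mm}
\noindent{\bf Step 2: Eve lists the predictions.}
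Eve has read all but $(1-\rho)n$ symbols of $T$. Let $L(Z)$ be the set of values $f(t)$ over all ways of filling in the missing symbols. It contains $f(T)$ and has at most $|\Sigma|^{(1-\rho)n}$ elements. By Step 1 and secrecy,
\[
1-2\delta\le\Pr[K\in L(Z)]\le\Pr[U\in L(Z)]+\epsilon\le\frac{|\Sigma|^{(1-\rho)n}}{|\cK|}+\epsilon .
\]
This is (\ref{eq_main}). For $\delta\le(1-\epsilon)/4$ it bounds the rate by $1-\rho+\frac1n\log_2\frac2{1-\epsilon}$, which tends to $1-\rho$.
\qed
\end{proof}

\begin{remark}\label{rem_round}
If $K=K_A$, the proof gives (\ref{eq_main}) with $\delta$ in place of $2\delta$. If the budgets are not integers, Eve rounds down the numbers of symbols she reads and jams. The exponent in (\ref{eq_main}) then grows by at most $2\ell$, and the rate bound is unchanged when $\ell=o(n)$.
\end{remark}

\noindent{\bf Weak reliability.}
If the parties may abort, Eve refrains from jamming.

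\begin{theorem}\label{th_weak}
With weak reliability, $(1-\epsilon-2\delta)|\cK|\le|\Sigma|^{(1-\rho_r)n}$. Hence $R_\sk\le1-\rho_r$ for every $\epsilon<1$.
\end{theorem}

\begin{proof}
Take $W=\emptyset$ above. By correctness nobody aborts, so strong reliability holds against this adversary. She misses $(1-\rho_r)n$ symbols of $T$.
\qed
\end{proof}

\subsection{Key agreement over the AWTP-PD channel}

\begin{theorem}
Theorems \ref{th_main} and \ref{th_weak} remain true if the protocol also has rounds over a two-way PD channel, even if these rounds are not counted in $n$.
\end{theorem}

\begin{proof}
Include the public symbols in $X$, $Y$ and $T$. They are read and not jammed, so neither (\ref{eq_prod}) nor the number of symbols that Eve misses is affected.
\qed
\end{proof}

\section{Construction}\label{sec_con}

We now show that the bound is attained in the range treated in \cite[Theorem 5]{SW16}. Assume that $\rho<1$ and $\gamma:=1+\rho-\rho_r-2\rho_w>0$, and note that $\gamma\le1$. Assume also that in every round
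\begin{equation}\label{eq_overlap}
|S^r\cap S^w|\le(\rho_r+\rho_w-\rho)\,n_i .
\end{equation}
This condition is used in \cite[Appendix C]{SW16}. It is automatic when $|S^r\cup S^w|=\rho n_i$, and it holds for the adversary in Theorem \ref{th_main}. The budgets need not be integers here. The alphabet is $\Sigma=\bF_q^u$, where $u\ge3$ and $q>u$ is prime.

\subsection{Cryptographic primitives}

We use one textbook fact \cite{R06}. A Reed--Solomon code over $\bF_q$ of length $M<q$ and dimension $d$ corrects $s$ erasures and $e$ errors whenever $s+2e<M-d+1$, and encoding and decoding take $O(M^2)$ field operations. Following \cite{SW16}, we combine it with the manipulation detection code of Cramer {\it et al.} \cite{CDFPW08}.

\begin{lemma}\label{le_send}
Under the assumptions above, a message of at most $\gamma M(u-2)$ field elements can be sent in one round of length $M<q$ with error probability at most $uM/q$.
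\end{lemma}

\begin{proof}
Encode the message with $u-2$ parallel Reed--Solomon codes of dimension $\lceil\gamma M\rceil$, obtaining $c_1,\dots,c_M\in\bF_q^{u-2}$. Send the symbols $(c_j,r_j,g(c_j,r_j))$, where the $r_j\in\bF_q$ are fresh and uniform, and $g(c,r)=r^u+\sum_{h=1}^{u-2}c^{(h)}r^h$. The receiver erases every symbol that is not of this form, and decodes.

A nonzero error $(\Delta c,\Delta r,\Delta g)$ at position $j$ escapes erasure only if $r_j$ is a root of
\[
g(c_j+\Delta c,\,r+\Delta r)-g(c_j,r)-\Delta g .
\]
This polynomial in $r$ has degree less than $u$. It is nonzero: its coefficient of $r^{u-1}$ is $u\Delta r$, and if $\Delta r=0$ it equals $\sum_h\Delta c^{(h)}r^h-\Delta g$. If $j$ is unread, then $r_j$ is uniform given the message and Eve's view so far. So, except with probability $uM/q$, all unerased errors lie in $S^r\cap S^w$. In that case
\[
s+2e\le|S^w|+|S^r\cap S^w|\le(1-\gamma)M<M-\lceil\gamma M\rceil+1,
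\]
and decoding succeeds.
\qed
\end{proof}

\subsection{A Three Round Protocol with Strong Reliability}

\begin{theorem}\label{th_con}
Assume $\rho<1$, $\rho_r+2\rho_w<1+\rho$ and (\ref{eq_overlap}). Let $0<\xi<1$, $u=2+\lceil6/(\gamma\xi)\rceil$ and $n\ge6/\xi$, and let $q\ge un^2$ be prime. There is a three round $(0,1/n)$-SKA protocol of length $n$ over $\Sigma=\bF_q^u$, with strong reliability and rate at least $1-\rho-\xi$. For fixed $\xi$ and $\gamma$ it takes $O((n\log q)^2)$ bit operations.
\end{theorem}

Put $M=\lceil n/(\gamma(u-2))\rceil$, $N=n-2M$ and $m=\lceil(1-\rho)N\rceil$. Then $2M/n\le2\xi/3$, so $N>0$, and Lemma \ref{le_send} can carry $n\ge N+1$ field elements. Regard a symbol as a polynomial $p$ of degree less than $u$. Let $\bar p\in\bF_q^{u-2}$ be its coefficient vector without the constant and linear terms.

\begin{framed}
\begin{enumerate}
\item R1: Alice $\to$ Bob. Alice sends independent uniform polynomials $p_1,\dots,p_N$. Bob receives $p'_1,\dots,p'_N$.
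\item R2: Bob $\to$ Alice. Bob picks a uniform $\alpha\in\bF_q$ and uses Lemma \ref{le_send} to send $(\alpha,p'_1(\alpha),\dots,p'_N(\alpha))$.
\item R3: Alice $\to$ Bob. Alice uses Lemma \ref{le_send} to send the indicator vector of $G=\{j:p_j(\alpha)=p'_j(\alpha)\}$.
\item Key derivation. The key is
\[
K=\Big(\sum_{j\in G}j^{\,h}\,\bar p_j\Big)_{0\le h<m}\in\bF_q^{(u-2)m}.
\]
Alice evaluates this formula. Bob evaluates it with $p'_j$ in place of $p_j$.
\end{enumerate}
\end{framed}

The parties compute with the values they decode, using a default if decoding fails. The variables $G$ and $K$ are defined by the true values. The last step is a Vandermonde form of the Reed--Solomon extractor \cite{CDS12} used in \cite{SW16}.

\begin{proof}[of Theorem \ref{th_con}]
{\bf Reliability.}
The point $\alpha$ is independent of R1. So, except with probability $uN/q$, we have $p_j=p'_j$ for all $j\in G$. If R2 and R3 are also decoded correctly, then $K_A=K_B=K$. The total error probability is at most $u(N+2M)/q\le1/n$, and it is zero when Eve is passive.

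\vspace{1mm}
\noindent{\bf Secrecy.}
Fix the coins of all three parties other than the $p_j$, and fix Eve's view of R1. This determines the set $H$ of positions untouched in R1, where $|H|\ge m$ and $H\subseteq G$. Fix $p_j$ for $j\notin H$, which determines $G$. The $p_j$ with $j\in H$ are still independent and uniform.

Next fix $p_j(\alpha)$ for $j\in H$. This determines R2, including the point $\hat\alpha$ that Alice decodes. Then fix $p_j(\hat\alpha)$ for $j\in H$. This determines R3, and hence $Z$.

Each $p_j$ with $j\in H$ has now been prescribed at no more than two points. Every value of $\bar p_j$ meets these conditions for the same number of choices of the two lowest coefficients. So the $\bar p_j$ with $j\in H$ remain independent and uniform. The Vandermonde matrix $(j^h)_{0\le h<m,\,j\in H}$ has rank $m$, so $K$ is uniform given $Z$.

\vspace{1mm}
\noindent{\bf Rate.}
The rate is
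\[
\frac{m(u-2)}{nu}\ge(1-\rho)\Big(1-\frac{2M}n\Big)\Big(1-\frac2u\Big)\ge1-\rho-\frac{2\xi}3-\frac\xi3 .
\]
Every step takes $O(un^2)$ field operations.
\qed
\end{proof}

\begin{remark}
Perfect secrecy holds for the key $K$ of Definition \ref{def_ska}. Alice's output equals $K$ unless she decodes R2 wrongly, so for $K_A$ itself we obtain $\SD((K_A,Z),(U,Z))\le1/n$ and do not claim zero. The secrecy argument in \cite{SW16} identifies $K$ with $K_A$ and does not treat this event.
\end{remark}

\section{Concluding remarks}

The bound $R_\sk\le1-\rho$ follows from a product formula and the size of a list. The proof uses the group structure only to make a jammed symbol independent of the symbol sent, so it applies equally to an adversary who overwrites symbols. The upper bound holds for every alphabet, whereas the matching protocol uses a large one. The question in \cite{SW16} of constructing protocols for small alphabets is not addressed here.

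\end{document}
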